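\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{sublemma}{Sublemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\al}{\mathcal{A}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\var}{\mathit{var}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\size}[1]{\|#1\|}
\newcommand{\collapse}{\mathrm{NP}\subseteq\mathrm{coNP/poly}}

\title{\bf An Exponential Lower Bound for Strongly Faithful Translations
of Nested Logic Programs into Normal Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

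\begin{abstract}
With the help of new atoms, every nested logic program can be turned into a
disjunctive program of polynomial size that behaves like the original in every
context. Such a translation is called strongly faithful. We ask whether a normal
program of polynomial size can be obtained whenever the input is strongly
equivalent to some normal program, and we prove, without any
complexity-theoretic assumption, that it cannot. For every $\varepsilon>0$ and
infinitely many $N$, there is a negation-free program of size $N$, strongly
equivalent to a definite program, whose strongly faithful translations into
normal or head-cycle-free programs all have size at least
$2^{N^{1/6-\varepsilon}}$, however many new atoms they use. The program consists
of definite rules and a single nested rule, and expanding the body of that rule
by distributivity is optimal up to a polynomial. The proof rests on a
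characterisation: for negation-free programs equivalent to definite ones, the
size of the best normal translation is polynomially related to the monotone
circuit complexity of the consequence operator. We also show that a class of
programs can have a polynomial, faithful, and modular translation into normal
programs without having a polynomial and strongly faithful one. For unnested
programs, in contrast, a superpolynomial lower bound of our kind would imply
$\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.
\end{abstract}

\section{Introduction}

Pearce, Sarsakov, Schaub, Tompits, and Woltran~\cite{PSSTW02} showed that the
nested logic programs of Lifschitz, Tang, and Turner~\cite{LTT99} can be
translated into disjunctive programs at polynomial cost. Their translation
introduces labels for subformulas and thereby avoids the exponential growth
caused by the distributive laws. It is also \emph{strongly faithful}: a program
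and its translation have the same answer sets, up to the new atoms, after any
program over the original alphabet has been added to both. This property permits
a part of a program to be compiled without knowledge of the rest.

Disjunction is an expensive target, however. Checking an answer set is
coNP-complete for disjunctive programs~\cite{EG95}, whereas it takes polynomial
time for normal and for head-cycle-free programs~\cite{BD94}. One would therefore
like a translation that produces a normal program whenever the meaning of the
input allows it. Eiter, Fink, Tompits, and Woltran~\cite{EFTW04} identified the
relevant semantic condition, closure under here-intersection. The question is
whether labels can again remove the exponential cost once that condition holds.

In this paper we show that they cannot. We construct programs $\Pi_{k,q}$ of size
$N=\Theta(q^2)$, where $q$ is a prime and $k$ ranges from a large constant up to
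$q^{1/3-\gamma}$ for any fixed $\gamma\in(0,1/3)$. They have the following
properties:
\begin{itemize}
\item $\Pi_{k,q}$ contains no negation and consists of definite rules and one
nested rule, whose body is a conjunction of $k$ clauses;
\item $\Pi_{k,q}$ is strongly equivalent to a definite program, and its
consequences from any set of facts can be computed in polynomial time;
\item every normal or head-cycle-free program that is strongly faithful to
$\Pi_{k,q}$ has size $N^{\Omega(k)}$, whatever new atoms it uses; and
\item size $N^{k+O(1)}$ is attained by expanding the nested body distributively.
\end{itemize}
For large $k$, the lower bound becomes $2^{N^{1/6-\varepsilon}}$. It also holds
if the only contexts are sets of facts, provided that answer sets are required to
correspond one-to-one. Moreover, a disjunctive translation of polynomial size
must contain $\Omega(k)$ rules with head cycles. Thus, the head cycles that
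labelling produces are in general unavoidable, even for an input that is
equivalent to a Horn theory.

The lower bound comes from a general description of what normal translations can
achieve. A normal program may use negation to read the whole candidate answer
set, and it may guess the values of its new atoms. Strong faithfulness, however,
forces a single guess to serve all contexts, and once that guess is fixed, the
reduct is a monotone circuit. For negation-free programs equivalent to definite
ones, this determines the optimal size up to a polynomial. If $\collapse$, it
does so for all programs closed under here-intersection.

Two further results locate the source of the hardness. First, the monotone
circuits belonging to unnested programs are always small. A superpolynomial lower
bound for such programs would therefore prove
$\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$; it is nesting that makes an
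unconditional result accessible. Second, our programs do have small normal
translations if the contexts are normal and an answer set may have several
counterparts. This separates the two kinds of translation considered
in~\cite{PSSTW02}: a polynomial, faithful, and modular function into normal
programs can exist where no polynomial and strongly faithful one does.

The closest earlier work is~\cite{EFTW04}, which gives complexity-theoretic
evidence that eliminating disjunction is expensive. P\"uhrer and
Tompits~\cite{PT09} study the elimination in the presence of projection, and
Linke, Tompits, and Woltran~\cite{LTW04} translate head-cycle-free nested
programs into normal ones. The succinctness results of Lifschitz and
Razborov~\cite{LR06} and of Shen and Zhao~\cite{SZ14} forbid new atoms, and the
former are conditional. Janhunen~\cite{Jan06} allows new atoms and shows, for
various pairs of classes, that faithful and modular translations do not exist.
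In our setting a translation exists, new atoms are unrestricted, and the
exponential bound is unconditional. We know of no earlier bound of this kind for
the elimination of disjunction.

Several of our tools are borrowed. Horn programs have been related to monotone
circuits in the study of Datalog~\cite{ACY95}, constraint
propagation~\cite{BKNW09}, and query rewriting~\cite{KKPZ12}. The known gap
between monotone and general circuits~\cite{Tar88} does not transfer directly,
because writing a circuit as a program usually destroys closure under
intersection. We combine saturation~\cite{EG95} with an error-correcting code to
retain it. The circuit bound uses Razborov's approximation method~\cite{Raz85},
in the form given by Cavalar \emph{et al.}~\cite{CGRSS25}. Random codewords were
used as rejected inputs in~\cite{CFMSY25}, and sunflower lemmas under bounded
independence are developed in~\cite{CFMSY25,CFMSY26,She26}. We need a variant for
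large alphabets, which we prove directly.

\section{Preliminaries}

\subsection{Logic Programs}

An \emph{expression} is built from atoms, $\top$, and $\bot$ by means of
$\wedge$, $\vee$, and $\neg$. A \emph{rule} $H\leftarrow B$ has expressions as
its head $H$ and body $B$, and a (\emph{nested}) \emph{program} is a finite set
of rules. We write $\var(\Pi)$ for the set of atoms of $\Pi$ and $\size{\Pi}$ for
its \emph{size}, the number of occurrences of symbols. A set of atoms is regarded
both as a classical interpretation and as a set of facts. A \emph{model} of a
program is a classical model of its rules, read as implications.

A program without negation is \emph{basic}. The \emph{reduct} $\Pi^Y$ is obtained
by replacing each outermost subexpression $\neg\psi$ by $\bot$ if $Y\models\psi$,
and by $\top$ otherwise. Note that $Y\models\Pi^Y$ iff $Y\models\Pi$. The set $Y$
is an \emph{answer set} of $\Pi$, written $Y\in\AS(\Pi)$, iff it is a minimal
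model of $\Pi^Y$. Programs $\Pi$ and $\Pi'$ are \emph{strongly
equivalent}~\cite{LPV01} iff $\AS(\Pi\cup\Delta)=\AS(\Pi'\cup\Delta)$ for every
program $\Delta$. A basic program is its own reduct, so basic programs with the
same models are strongly equivalent.

We call a program \emph{clausal} if each head is a disjunction of atoms and
negated atoms, with $\bot$ as the empty disjunction. Bodies are unrestricted. A
clausal program is \emph{unnested} if its bodies are conjunctions of literals;
these are the generalised disjunctive programs of~\cite{PSSTW02}. An unnested
program is \emph{normal} if each head is an atom or $\bot$, and \emph{definite}
if it is basic and each head is an atom.

The \emph{dependency graph} of a clausal program $\Gamma$ has an edge from $p$ to
$p'$ if some rule has $p$ unnegated in its head and $p'$ in its body outside the
scope of negation. By a \emph{component} we mean a strongly connected component
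of this graph. A rule is \emph{cyclic} if two distinct unnegated atoms of its
head lie in one component. Let $h(\Gamma)$ be the product, over all cyclic rules,
of the number of unnegated head atoms. Then $\Gamma$ is \emph{head-cycle-free}
iff $h(\Gamma)=1$. Normal programs are head-cycle-free, and they remain so when
nested bodies and choice rules $p\vee\neg p\leftarrow B$ are admitted.

\subsection{Here-Intersection and Monotone Circuits}

Let $\Pi$ be a program over a finite alphabet $\al$. For a model
$Y\subseteq\al$ of $\Pi$, put
\[
\HH_\Pi(Y)=\{X\subseteq Y\mid X\models\Pi^Y\}.
\]
These are the sets $X$ for which $\langle X,Y\rangle$ satisfies $\Pi$ in the
logic of here-and-there~\cite{LPV01}. Following~\cite{EFTW04}, we say that $\Pi$
is \emph{closed under here-intersection} if each $\HH_\Pi(Y)$ is closed under
intersection. In that case, for every $F\subseteq Y$ there is a least member
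$\cl_Y(F)$ of $\HH_\Pi(Y)$ containing $F$. We call $\cl_Y$ the \emph{consequence
operator} at $Y$.

A basic program over $\al$ is \emph{semantically definite} if $\al$ is one of its
models and its models are closed under intersection. All its consequence
operators are restrictions of $\cl_\al$, which we denote by $\cl$. Such a program
has the same models as the definite program
$\{p\leftarrow\bigwedge F\mid F\subseteq\al,\ p\in\cl(F)\}$, so the two are
strongly equivalent.

A \emph{monotone circuit} consists of inputs, constants, and binary $\wedge$- and
$\vee$-gates. Its size is the number of gates. Sets are represented by their
characteristic vectors. If $\Pi$ is closed under here-intersection, then
$\mu(\Pi)$ denotes the least number $s$ such that every $\cl_Y$ has a monotone
circuit of size at most $s$. The following fact is standard.

\begin{proposition}\label{prop:iterate}
Let $D$ be a basic program over $n$ atoms, all of whose heads are atoms. The map
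taking a set $F$ to the least model of $D\cup F$ has a monotone circuit of size
$O(n(\size{D}+n))$.
\end{proposition}

\begin{proof}
Adding the heads of all rules with true bodies takes $O(\size{D}+n)$ gates, and
$n$ such rounds reach the least model.
\end{proof}

\section{Faithful Translations and Circuits}

We first fix the requirements on a translation.

\begin{definition}
Let $\Pi$ be a program over a finite alphabet $\al$, and let $\Gamma$ be a
program that may contain further atoms. Then $\Gamma$ is
\begin{enumerate}
\item \emph{strongly faithful} to $\Pi$ if, for every program $\Delta$ over $\al$,
\[
\AS(\Pi\cup\Delta)=\{I\cap\al\mid I\in\AS(\Gamma\cup\Delta)\};
\]
\item \emph{bijective on facts} for $\Pi$ if, for every $F\subseteq\al$, the map
$I\mapsto I\cap\al$ is a bijection from $\AS(\Gamma\cup F)$ onto
$\AS(\Pi\cup F)$.
\end{enumerate}
We write $\nu(\Pi)$ for the least size of a normal program strongly faithful to
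$\Pi$, with $\nu(\Pi)=\infty$ if there is none.
\end{definition}

The first notion is that of~\cite{PSSTW02}, where it is stated for a function
$\rho$ between classes of programs that are closed under unions. Such a function
is \emph{faithful} if the displayed equation holds for $\Gamma=\rho(\Pi)$ and
$\Delta=\emptyset$, \emph{modular} if it commutes with unions, and
\emph{polynomial} if it is computable in polynomial time. It is \emph{PFM} if it
has these three properties, and \emph{PSM} if it is also strongly faithful. Our
lower bounds concern size alone and assume neither modularity nor efficient
computability.

The counterpart in $\Gamma$ of an answer set $Y$ may vary with the context. The
next lemma shows that one counterpart works for all sets of facts. Its first case
is in the spirit of the semantic characterisations of equivalence under
projection in~\cite{ETW05,ACFPPV19}.

\begin{lemma}\label{lem:witness}
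Let $\Gamma$ be strongly faithful to $\Pi$ or bijective on facts for $\Pi$, and
let $Y\subseteq\al$ be a model of\/ $\Pi$. Then $\Gamma$ has a model
$I\subseteq\al\cup\var(\Gamma)$ with $I\cap\al=Y$ such that, for all
$F\subseteq Y$,
\begin{equation}\label{eq:witness}
I\in\AS(\Gamma\cup F)\quad\text{iff}\quad Y\in\AS(\Pi\cup F).
\end{equation}
In the strongly faithful case, $I$ can be chosen so that also
\begin{equation}\label{eq:project}
\HH_\Pi(Y)=\{J\cap\al\mid J\in\HH_\Gamma(I)\}.
\end{equation}
\end{lemma}

\begin{proof}
Under either hypothesis, the left side of (\ref{eq:witness}) implies the right
side whenever $I\cap\al=Y$.

Suppose that $\Gamma$ is bijective on facts. Since $Y\in\AS(\Pi\cup Y)$, there is
a unique $I\in\AS(\Gamma\cup Y)$ with $I\cap\al=Y$. If $Y\in\AS(\Pi\cup F)$, then
some $I'\in\AS(\Gamma\cup F)$ satisfies $I'\cap\al=Y$. An answer set remains one
when facts belonging to it are added. Hence $I'\in\AS(\Gamma\cup Y)$, and so
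$I'=I$.

Suppose now that $\Gamma$ is strongly faithful, and consider the context
\[
\Delta_Y=\Bigl\{\,\bigvee(Y\setminus X)\leftarrow\bigwedge X\ \Bigm|\
X\in\HH_\Pi(Y),\ X\neq Y\Bigr\}.
\]
The only subset of $Y$ violating the rule for $X$ is $X$ itself. Thus
$Y\in\AS(\Pi\cup\Delta_Y)$, and we choose $I\in\AS(\Gamma\cup\Delta_Y)$ with
$I\cap\al=Y$. Every proper subset of $I$ satisfying $\Gamma^I$ must violate
$\Delta_Y$. Therefore,
\begin{equation}\label{eq:down}
J\in\HH_\Gamma(I)\setminus\{I\}\quad\text{implies}\quad
J\cap\al\in\HH_\Pi(Y)\setminus\{Y\}.
\end{equation}
This gives the remaining direction of (\ref{eq:witness}) and the inclusion
$\supseteq$ of (\ref{eq:project}).

For the other inclusion, let $X\in\HH_\Pi(Y)\setminus\{Y\}$ and put
$\Delta=X\cup\{p\leftarrow p'\mid p,p'\in Y\setminus X\}$. The subsets of $Y$
satisfying $\Delta$ are $X$ and $Y$. Hence $Y\notin\AS(\Pi\cup\Delta)$, and so
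$I\notin\AS(\Gamma\cup\Delta)$. As $I$ is a model of $\Gamma\cup\Delta$, some
$J\subsetneq I$ satisfies $\Gamma^I\cup\Delta$. By (\ref{eq:down}) we have
$J\cap\al\neq Y$, whence $J\cap\al=X$.
\end{proof}

With $I$ fixed, the left side of (\ref{eq:witness}) is a monotone function of
$F$. We bound its complexity by adapting the argument that underlies the
treatment of head-cycle-free programs in~\cite{BD94}.

\begin{lemma}\label{lem:extract}
Let $\Gamma$ be clausal and let $I\subseteq\al\cup\var(\Gamma)$ be a model of\/
$\Gamma$. There is a monotone circuit of size
$O\bigl(h(\Gamma)(\size{\Gamma}+|\al|)^2\bigr)$ that decides, given
$F\subseteq I\cap\al$, whether $I\in\AS(\Gamma\cup F)$.
\end{lemma}

\begin{proof}
On subsets of $I$, the reduct $\Gamma^I$ is equivalent to a set $P$ of rules
$\bigvee H\leftarrow\beta$. There is one such rule for each rule of $\Gamma$ that
has no negated head literal true in $I$. Here $H$ is the set of its unnegated
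head atoms lying in $I$, and $\beta$ is the reduct of its body. If $H$ is empty,
then $\beta$ is false in $I$ and, being monotone, in all subsets of $I$. We omit
these rules. Let $P_0\subseteq P$ consist of the rules for which $H$ lies within
one component.

We claim that $I$ is a minimal model of $P\cup F$ iff it is a minimal model of
$P_0\cup F$. One direction is clear. For the other, let $J\subsetneq I$ satisfy
$P_0\cup F$. Among the components meeting $I\setminus J$, choose one, $S$, from
which none of the others is reachable. Put $J'=J\cup(I\setminus S)$, so that
$F\subseteq J'\subsetneq I$. A rule of $P$ with $H\not\subseteq S$ has a head
atom in $J'$. A rule with $H\subseteq S$ belongs to $P_0$, and $J$ and $J'$ agree
on $H$. They also agree on the atoms of $\beta$, since these are reachable from
$S$ while the atoms of $J'\setminus J$ are not. Hence $J'\models P\cup F$, which
proves the claim.

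A rule of $P_0$ with $|H|>1$ stems from a cyclic rule. So there are at most
$h(\Gamma)$ ways to select one head atom from each rule of $P_0$. Each selection
yields a program $D$ with atomic heads in $I$, and a subset of $I$ satisfies
$P_0$ iff it satisfies one of these programs. Thus $I\in\AS(\Gamma\cup F)$ iff,
for every selection, the least model of $D\cup F$ contains all atoms of $I$. Now
apply Proposition~\ref{prop:iterate}.
\end{proof}

For the opposite direction, we turn circuits into programs. The circuits may have
additional inputs $z=(z_1,\dots,z_m)$, whose values the program guesses.

\begin{lemma}\label{lem:realise}
Let $V(Y;z)$ be a Boolean circuit and let $C(X;z)$ be a circuit with outputs
indexed by $\al$, where $X,Y\subseteq\al$. Suppose that $C$ is monotone except
that the inputs $z_i$ may be negated. One can construct in polynomial time a
normal program $\Gamma$, of size linear in the number of inputs and gates, with
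the following property.

Let $\Delta$ be any program that contains none of the new atoms of\/ $\Gamma$.
Then the answer sets of\/ $\Gamma\cup\Delta$ correspond one-to-one to the pairs
$(Y,z)$ such that $V(Y\cap\al;z)=1$ and $Y$ is a minimal member of
\[
\{X\mid X\models\Delta^Y\text{ and }C(X\cap\al;z)\subseteq X\}.
\]
The set $Y$ is obtained from the answer set by deleting the new atoms. If $V$ and
$z$ are absent, then $\Gamma$ is definite.
\end{lemma}

\begin{proof}
By at most doubling $V$, we may assume that it negates only inputs. For
$p\in\al$ and $i\le m$, take the rules
\[
\bar p\leftarrow\neg p,\qquad z_i\leftarrow\neg\bar z_i,\qquad
\bar z_i\leftarrow\neg z_i,
\]
and read negated inputs as barred atoms. Introduce an atom for each gate and
constant. Add the rule $v\leftarrow u\wedge u'$ for a gate $v=u\wedge u'$, the
rules $v\leftarrow u$ and $v\leftarrow u'$ for a gate $v=u\vee u'$, and a fact
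for the constant $1$. Finally, add $\bot\leftarrow\neg v_0$, where $v_0$ is the
output of $V$, and $p\leftarrow c_p$ for each output $c_p$ of $C$. Without $V$
and $z$, the rules containing negation are omitted.

For sets $X\subseteq Y$ of old atoms, let $E(X,Y,z)$ consist of $X$, the atoms
$\bar p$ with $p\in\al\setminus Y$, the atoms encoding $z$, and the gates and
constants that are true when these atoms are taken as inputs. This set is
monotone in $X$.

A new atom belongs to an answer set only if it heads a rule with a true body,
since otherwise it could be deleted. Hence every answer set has the form
$I=E(Y,Y,z)$ with $V(Y\cap\al;z)=1$. For any $I$ of this form, a set
$X\subseteq Y$ is the old part of some model $J\subseteq I$ of $\Gamma^I$ iff
$C(X\cap\al;z)\subseteq X$, and then $E(X,Y,z)$ is the least such $J$. Since
$\Delta^I=\Delta^Y$ contains only old atoms, the assertion follows.
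\end{proof}

We can now relate the two measures $\nu$ and $\mu$. The criterion for existence
in the first item is the one introduced in~\cite{EFTW04}.

\begin{theorem}\label{thm:char}
Let $\Pi$ be a program over a finite alphabet $\al$.
\begin{enumerate}
\item $\nu(\Pi)$ is finite iff\/ $\Pi$ is closed under here-intersection. In that
case, $\mu(\Pi)=O\bigl((\nu(\Pi)+|\al|)^2\bigr)$.
\item If\/ $\Pi$ is semantically definite, then some definite program of size
$O(\mu(\Pi)+|\al|)$ is strongly faithful to $\Pi$ and bijective on facts.
\item If\/ $\collapse$, then $\nu(\Pi)$ is bounded by a fixed polynomial in
$\size{\Pi}+|\al|+\mu(\Pi)$, for all $\Pi$ closed under here-intersection.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma$ be normal and strongly faithful to $\Pi$, let $Y$ be a model of
$\Pi$, and take $I$ as in (\ref{eq:project}). The constraints of $\Gamma^I$ hold
in all subsets of $I$, and its other rules form a Horn program $D$ with atomic
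heads. So $\HH_\Gamma(I)$ is closed under intersection, and by (\ref{eq:project})
so is $\HH_\Pi(Y)$. Moreover, $\cl_Y(F)$ is the restriction to $\al$ of the least
model of $D\cup F$. Proposition~\ref{prop:iterate} gives the bound in Item~1.

For Item~2, apply Lemma~\ref{lem:realise} to a monotone circuit for $\cl$, and
note that $\cl(X)\subseteq X$ iff $X\models\Pi$.

Now let $\Pi$ be closed under here-intersection. Let $C(X;z)$ be a universal
circuit that can simulate, according to the choice of $z$, any monotone circuit
with at most $\mu(\Pi)$ gates. To obtain it, give each simulated gate the form
\[
\Bigl(\bigvee_u(z_u\wedge u)\Bigr)\wedge\Bigl(\bigvee_u(z'_u\wedge u)\Bigr),
\]
where $u$ ranges over the inputs, constants, and earlier simulated gates, and
$z_u,z'_u$ are bits reserved for that gate. Outputs are selected in the same way.
The size of $C$ is polynomial in $\mu(\Pi)+|\al|$. Let $V(Y;z)$ express that
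\[
X\models\Pi^Y\quad\text{iff}\quad C(X;z)\subseteq X,
\qquad\text{for all }X\subseteq Y.
\]
For each model $Y$ of $\Pi$, this holds if $z$ describes a circuit for $\cl_Y$.
By Lemma~\ref{lem:realise}, any circuit for $V$ therefore yields a normal program
strongly faithful to $\Pi$. This completes Item~1.

The displayed condition is a coNP property of $(\Pi,C,Y,z)$. If $\collapse$, it
has nondeterministic circuits of polynomial size. Appending their
nondeterministic bits to $z$ proves Item~3.
\end{proof}

For semantically definite programs, then, negation and guessing save at most a
polynomial amount over definite translations. The next result gives the upper
bound that corresponds to the distributive laws.

\begin{proposition}\label{prop:upper}
Let $\Pi$ be semantically definite over $\al$, and put $N=\size{\Pi}+|\al|$.
Suppose that each rule whose head contains $\vee$ has a body with at most $m$
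minimal models, where $m\ge1$. Then $\mu(\Pi)$ and $\nu(\Pi)$ are at most
$m\,N^{O(1)}$.
\end{proposition}

\begin{proof}
Replace each rule $H\leftarrow B$ with $\vee$ in its head by the rules
$p\leftarrow\bigwedge T$, where $T$ is a minimal model of $B$ and $p\in\cl(T)$.
These rules follow from $\Pi$. They also imply $H\leftarrow B$, because $\cl(T)$
satisfies $B$ and hence the monotone expression $H$. Every other rule has a
conjunction as its head. If this conjunction contains $\bot$, then the body is
false in $\al$, hence everywhere, and the rule can be dropped. Otherwise, split
the rule into rules with atomic heads. The resulting program has the same models
as $\Pi$ and size at most $m\,N^{O(1)}$. Apply Proposition~\ref{prop:iterate} and
Theorem~\ref{thm:char}(2).
\end{proof}

One may take $m=N$ if the bodies in question are in disjunctive normal form, and
$m=N^k$ if they are conjunctions of at most $k$ clauses. So the simplest rule
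that could make a semantically definite program hard has a disjunction in its
head and a body in conjunctive normal form. For unnested programs, with or
without negation, we obtain the following.

\begin{corollary}\label{cor:unnested}
If\/ $\collapse$, then every unnested program that is closed under
here-intersection has a strongly faithful normal translation of polynomial size.
\end{corollary}

\begin{proof}
For a model $Y$ of $\Pi$, replace the atoms outside $Y$ by $\bot$ in $\Pi^Y$. The
result is semantically definite over $Y$, its consequence operator is $\cl_Y$,
and each of its bodies has at most one minimal model. By
Proposition~\ref{prop:upper}, $\mu(\Pi)$ is polynomial. Apply
Theorem~\ref{thm:char}(3).
\end{proof}

\section{Main Construction}

We now show that a single rule of the simplest remaining kind suffices for an
exponential lower bound. There are three steps:
\begin{enumerate}
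\item we define a program that guesses a polynomial over a finite field as soon
as enough points are given, and we show that it is semantically definite;
\item we extract from any translation a monotone circuit that distinguishes
inconsistent sets of points from graphs of polynomials; and
\item we prove that all such circuits are large.
\end{enumerate}

Fix $\gamma\in(0,1/3)$. Throughout this section, $q$ is a prime and
\[
k_0\le k\le q^{1/3-\gamma},
\]
where $k_0$ is a sufficiently large constant depending only on $\gamma$. Let
$\FF=\{0,\dots,q-1\}$ be the field with $q$ elements. A \emph{point} is a pair
$(x,a)\in\FF^2$, and $x$ is its \emph{column}. Partition the columns into blocks
$W_1,\dots,W_k$ according to their residues modulo $k$. Each block has at least
$q/(2k)$ elements. A \emph{transversal} is a set of $k$ points having one column
in each block. A \emph{codeword} is the graph of a polynomial over $\FF$ of
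degree at most $k-2$. Any $k-1$ points with distinct columns lie on exactly one
codeword.

For the first step, we use a Boolean circuit with $(k-1)\lceil\log_2q\rceil$
inputs, which are read as $k-1$ binary numbers. Its gates compute arbitrary
binary Boolean functions. It has a gate $\bad$ that is true iff one of the
numbers is at least $q$. If $\bad$ is false, the numbers are the coefficients of
a polynomial $g$, and for each point $(x,a)$ a separate gate $o_{x,a}$ is true
iff $g(x)=a$. Evaluating $g$ everywhere by Horner's rule takes $O(qk\log^2q)$
gates, and decoding each of the $q$ values takes $O(q)$ gates. We fix such a
circuit, of size $O(q^2)$ and constructible in time polynomial in $q$.

\begin{definition}
The alphabet $\al$ consists of an atom $\sat$ and two atoms $v^0,v^1$ for each
input or gate $v$ of this circuit. The point $(x,a)$ is identified with the atom
$o^1_{x,a}$. The definite program $D_{k,q}$ consists of the rules
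\[
\begin{array}{r@{\ }c@{\ }l@{\qquad}l}
v^{\,i\circ j}&\leftarrow&u_1^i\wedge u_2^j&
  \text{for each gate $v=u_1\circ u_2$ and all $i,j\in\{0,1\}$},\\
\sat&\leftarrow&v^0\wedge v^1&\text{for each input or gate $v$},\\
\sat&\leftarrow&\bad^{\,1},\\
p&\leftarrow&\sat&\text{for each $p\in\al$}.
\end{array}
\]
The program $\Pi_{k,q}$ consists of $D_{k,q}$ and the nested rule
\begin{equation}\label{eq:rule}
\bigwedge_{u\text{ an input}}(u^0\vee u^1)\ \leftarrow\ \tau,
\qquad\text{where}\quad
\tau=\bigwedge_{j=1}^{k}\ \bigvee_{x\in W_j,\ a\in\FF}o^1_{x,a}.
\end{equation}
\end{definition}

The size of $\Pi_{k,q}$ is $\Theta(q^2)$, and a set satisfies $\tau$ iff it
contains a transversal. For a codeword $g$, let $M_g$ be the set of atoms $v^i$
such that $v$ has value $i$ when the circuit is given the coefficients of $g$.
The points in $M_g$ are exactly those of $g$.

The point of the construction is that the intersection of two different
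computations switches rule~(\ref{eq:rule}) off.

\begin{lemma}\label{lem:definite}
The program $\Pi_{k,q}$ is semantically definite, and each $M_g$ is one of its
models. For a transversal $T$, we have $\cl(T)=M_g$ if $T$ lies on the codeword
$g$, and $\cl(T)=\al$ if $T$ lies on no codeword.
\end{lemma}

\begin{proof}
By inspection, $\al$ and all sets $M_g$ are models satisfying $\tau$. Conversely,
let $M\neq\al$ be a model satisfying $\tau$. Then $\sat\notin M$, so $M$ contains
at most one of $v^0,v^1$ for each $v$. By (\ref{eq:rule}), it contains one of
them for each input. The rules for the gates now force $M$ to be the computation
on that input. As $\bad^{\,1}\notin M$, we get $M=M_g$ for some $g$.

Let $M$ and $M'$ be any two models. Their intersection satisfies the definite
program $D_{k,q}$, so it is a model if it falsifies $\tau$. Suppose that it
satisfies $\tau$. If $M$ or $M'$ equals $\al$, there is nothing to prove.
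Otherwise $M=M_g$ and $M'=M_{g'}$, where $g$ and $g'$ share a transversal. Then
$g=g'$, and so $M=M'$. This proves closure under intersection. The description of
$\cl(T)$ follows because every model containing $T$ satisfies $\tau$.
\end{proof}

In particular, $\cl$ is computable in polynomial time. One closes the given set
under $D_{k,q}$. If the result contains a transversal $T$, one finds $\cl(T)$ by
interpolation, adds it, and closes under $D_{k,q}$ again.

For the second step, call a monotone circuit with one input for each point a
\emph{separator} if it rejects every codeword and accepts every transversal that
lies on no codeword.

\begin{lemma}\label{lem:separator}
Let $\Gamma$ be a clausal program that is strongly faithful to $\Pi_{k,q}$ or
bijective on facts for it. Then there is a separator of size
$O\bigl(h(\Gamma)(\size{\Gamma}+q^2)^2\bigr)$.
\end{lemma}

\begin{proof}
Apply Lemmas~\ref{lem:witness} and~\ref{lem:extract} with $Y=\al$. They give a
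circuit of this size that accepts $F$ iff $\al\in\AS(\Pi_{k,q}\cup F)$, that is,
iff $\cl(F)=\al$. Set all inputs other than points to $0$. By
Lemma~\ref{lem:definite}, the result is a separator.
\end{proof}

We turn to the third step. Put
\[
\kappa=q^{5/3},\qquad\delta=q^{-\gamma/2},\qquad w=\lfloor\gamma k/32\rfloor.
\]
Since $q\ge k_0^3$, we can choose $k_0$ so that
\begin{equation}\label{eq:param}
22\,k\,q^{-1/3}\le\delta\le\tfrac18,\qquad w\ge\gamma k/64,\qquad
k-1-6w\ge k/2.
\end{equation}
A \emph{term} is a set of points with distinct columns. A family of terms
\emph{accepts} a set of points if one of its members is contained in that set,
and \emph{rejects} it otherwise. The family is \emph{thin} if it has at most
$\kappa^\ell$ members of size $\ell$, for each $\ell\ge1$. From now on, $g$ is a
uniformly random codeword. Its values at any $k-1$ columns are independent and
uniform.

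\begin{sublemma}\label{sub:spread}
Let $K$ be a term with $|K|<2w$. Let $\cG$ be a nonempty family of terms of a
common size $\ell$, $1\le\ell\le2w$, that use no column of $K$. Suppose that each
term $R$ is contained in at most $\kappa^{-|R|}|\cG|$ members of $\cG$. Then
\[
\Pr[K\subseteq g\text{ and $\cG$ rejects $g$}]\le
q^{-|K|}\cdot2w\,\delta^{k/4}.
\]
\end{sublemma}

\begin{proof}
The event $K\subseteq g$ has probability $q^{-|K|}$, and we condition on it. The
values of $g$ at any $t=k-1-2w$ other columns are then still independent and
uniform.

Let $\xi_{x,a}=q-1$ if $g(x)=a$, and $\xi_{x,a}=-1$ otherwise. Outside the
columns of $K$, these variables have mean zero. Let $\pi(R)$ be the fraction of
members of $\cG$ containing $R$. Expanding the products gives
\[
\frac1{|\cG|}\sum_{S\in\cG}\ \prod_{(x,a)\in S}(1+\xi_{x,a})
=1+\sum_{j=1}^{\ell}Z_j,
\qquad
Z_j=\sum_{|R|=j}\pi(R)\prod_{(x,a)\in R}\xi_{x,a}.
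\]
If $\cG$ rejects $g$, the left side is zero, and so $|Z_j|\ge2^{-j}$ for some
$j$. It suffices to show that each of these $\ell\le2w$ events has probability at
most $\delta^{k/4}$.

Fix $j$ and write $Z_j=\sum_Uf_U$. Here $U$ ranges over the sets of $j$ columns
not used by $K$, and $f_U$ collects the terms $R$ with column set $U$. Since
$\pi(R)\le\kappa^{-j}$ and $\sum_a|\xi_{x,a}|<2q$, we always have
\[
|f_U|\le(2q/\kappa)^j=(2q^{-2/3})^j.
\]
Let $m$ be the largest even integer such that $u=jm\le t$. Then $u>t-2j$, so
$k/2\le u\le k$ by (\ref{eq:param}).

Expand $Z_j^m$ into products $f_{U_1}\cdots f_{U_m}$. Each product involves at
most $u\le t$ columns, whose values are independent. If some column belongs to
exactly one $U_i$, averaging over its value shows that the product has mean zero.
In all other products, the sets $U_i$ lie within a common set of $u/2$ columns.
The number of those products is at most
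\[
\binom{q}{u/2}(u/2)^u\le(2eq/u)^{u/2}(u/2)^u=(equ/2)^{u/2}.
\]
Hence
$\mathbb{E}[Z_j^m]\le(equ/2)^{u/2}(2q^{-2/3})^u=(2eu\,q^{-1/3})^{u/2}$. By
Markov's inequality, $8e<22$, and (\ref{eq:param}),
\[
\Pr[|Z_j|\ge2^{-j}]\le2^u\,\mathbb{E}[Z_j^m]
\le(8eu\,q^{-1/3})^{u/2}\le\delta^{k/4}.\qedhere
\]
\end{proof}

\begin{sublemma}\label{sub:thin}
For each family $\cF$ of terms of size at most $2w$, there is a thin family
$\cF^*$ of terms of size at most $2w$ that accepts every set accepted by $\cF$
and satisfies
\[
\Pr[\text{$\cF^*$ accepts $g$ and $\cF$ rejects $g$}]\le\delta^w.
\]
\end{sublemma}

\begin{proof}
Suppose that the current family has more than $\kappa^\ell$ members of some size
$\ell\ge1$. Choose a term $K$ that is maximal, under inclusion, among those
contained in more than $\kappa^{\ell-|K|}$ of these members. The empty term has
this property and no term of size at least $\ell$ has it, so $K$ exists and
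$|K|<\ell$. Let $\cG$ consist of the sets $S\setminus K$, where $S$ is a member
of size $\ell$ containing $K$. By maximality, a nonempty term $R$ is contained in
at most
\[
\kappa^{\ell-|K|-|R|}\le\kappa^{-|R|}|\cG|
\]
members of $\cG$. Thus Sublemma~\ref{sub:spread} applies.

Replace all members containing $K$, of whatever size, by $K$. Accepted sets
remain accepted. If $g$ is newly accepted, then $K\subseteq g$ and $\cG$ rejects
$g$. After this step, no member properly contains $K$. This stays true, because
each later step inserts a subset of an existing member. So no term is chosen
twice, and the process ends with a thin family $\cF^*$.

There are $\binom qi q^i$ terms of size $i$. The total probability that $g$ is
newly accepted is therefore at most
\[
2w\,\delta^{k/4}\sum_{i<2w}\binom qi
\le(2w)^2q^{2w-1}q^{-\gamma k/8}\le q^{-2w}\le\delta^w,
\]
where we used $(2w)^2\le q$ and $\gamma k/8\ge4w$.
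\end{proof}

\begin{lemma}\label{lem:lower}
Every separator has at least $\frac12\,q^{\gamma^2k/128}$ gates.
\end{lemma}

\begin{proof}
Let $T$ be a uniformly random transversal. It lies on a codeword with probability
$1/q$. A fixed term of size $\ell$ is contained in $T$ with probability at most
$(2k/q^2)^\ell$. For a thin family, the probability that $T$ contains a member of
size $\ell$ is thus at most
\begin{equation}\label{eq:positive}
\kappa^\ell(2k/q^2)^\ell=(2k\,q^{-1/3})^\ell\le\delta^\ell.
\end{equation}

Consider a separator with $s$ gates. We assign to each of its nodes a thin family
of terms of size at most $w$. The input $(x,a)$ receives $\{\{(x,a)\}\}$, and the
constants $0$ and $1$ receive $\emptyset$ and $\{\emptyset\}$. Suppose that the
arguments of a gate have received $\cF_1$ and $\cF_2$. For an $\vee$-gate, let
$\cF=\cF_1\cup\cF_2$. For an $\wedge$-gate, let $\cF$ consist of those unions
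$S_1\cup S_2$, with $S_i\in\cF_i$, that are terms. Codewords and transversals
have at most one point in each column, so on these inputs $\cF$ computes exactly
the disjunction or conjunction of $\cF_1$ and $\cF_2$. The gate receives the
members of $\cF^*$ of size at most $w$.

Say that the gate \emph{errs on $g$} if its family accepts $g$ while $\cF$ does
not. Say that it \emph{errs on $T$} if $\cF$ accepts $T$ while its family does
not. The first event has probability at most $\delta^w$ by
Sublemma~\ref{sub:thin}. The second requires $T$ to contain a member of $\cF^*$
of size greater than $w$. By (\ref{eq:positive}), this has probability at most
$\sum_{\ell>w}\delta^\ell\le\delta^w$.

By induction and monotonicity, if no gate errs on $g$, then each node whose
family accepts $g$ has value $1$ on $g$. Likewise, if no gate errs on $T$, then
the family of each node with value $1$ on $T$ accepts $T$.

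If the family of the output contains the empty term, it accepts all codewords.
The separator rejects them all, so $s\delta^w\ge1$. Otherwise, by
(\ref{eq:positive}), the family accepts $T$ with probability at most
$\sum_{\ell\ge1}\delta^\ell\le1/7$. The separator accepts $T$ with probability at
least $1-1/q$, so $s\delta^w\ge1/2$. In both cases,
$s\ge\frac12q^{\gamma w/2}\ge\frac12q^{\gamma^2k/128}$.
\end{proof}

Putting the three steps together, we arrive at the main result.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1/3)$ there are $c>0$ and $k_0$ such that the following
holds for all primes $q$ and all integers $k$ with
$k_0\le k\le q^{1/3-\gamma}$. The program $\Pi_{k,q}$ has size $\Theta(q^2)$ and
is strongly equivalent to a definite program. If a clausal program $\Gamma$ is
strongly faithful to $\Pi_{k,q}$, or bijective on facts for it, then
\[
h(\Gamma)\cdot\size{\Gamma}^2\ \ge\ q^{ck}.
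\]
Moreover, $\nu(\Pi_{k,q})=q^{\Theta(k)}$.
\end{theorem}

\begin{proof}
Strong equivalence to a definite program follows from Lemma~\ref{lem:definite}.
Lemmas~\ref{lem:separator} and~\ref{lem:lower} give
\[
h(\Gamma)(\size{\Gamma}+q^2)^2=\Omega\bigl(q^{\gamma^2k/128}\bigr).
\]
For large $k_0$, this implies the stated inequality with $c=\gamma^2/256$. Normal
programs have $h(\Gamma)=1$, so $\nu(\Pi_{k,q})\ge q^{ck/2}$. The minimal models
of $\tau$ are the transversals, of which there are at most $q^{2k}$. Hence
$\nu(\Pi_{k,q})\le q^{2k+O(1)}$ by Proposition~\ref{prop:upper}.
\end{proof}

\begin{corollary}\label{cor:exp}
For every $\varepsilon\in(0,1/6)$ there is an infinite family of semantically
definite programs with the following properties, where $N$ denotes the size of a
member.
\begin{enumerate}
\item Every head-cycle-free program, and in particular every normal program, that
is strongly faithful to the member has size at least $2^{N^{1/6-\varepsilon}}$.
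\item For each fixed $a$ and all large $N$, every clausal program of size at most
$N^a$ that is strongly faithful to the member has at least $N^{1/6-\varepsilon}$
cyclic rules.
\end{enumerate}
Both statements also hold for programs that are bijective on facts.
\end{corollary}

\begin{proof}
Take $\gamma=\varepsilon$ and $k=\lfloor q^{1/3-\varepsilon}\rfloor$, with $q$
large. Then $N^{1/6-\varepsilon}=o(k)$, and Item~1 follows from
$\size{\Gamma}\ge q^{ck/2}$. If $\Gamma$ has $m$ cyclic rules, then
$h(\Gamma)\le\size{\Gamma}^m$. In Item~2 we thus have $N^{a(m+2)}\ge q^{ck}$,
which gives $m=\Omega(k)$.
\end{proof}

Theorem~\ref{thm:main} assumes either that contexts may be disjunctive or that
answer sets correspond one-to-one. We close by showing that it fails without both
assumptions.

\begin{proposition}\label{prop:normal}
A normal program $\Gamma_{k,q}$ with the following property can be constructed in
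time polynomial in $q$. For every normal program $\Delta$ that contains none of
its new atoms, deleting these atoms from the answer sets of\/
$\Gamma_{k,q}\cup\Delta$ yields exactly the answer sets of\/
$\Pi_{k,q}\cup\Delta$.
\end{proposition}

\begin{proof}
For a transversal $T$, put
$D_T=D_{k,q}\cup\{p\leftarrow\bigwedge T\mid p\in\cl(T)\}$. We claim that
$Y\in\AS(\Pi_{k,q}\cup\Delta)$ iff $Y\models\Pi_{k,q}$ and $Y$ is a minimal model
of $D_T\cup\Delta^Y$ for some $T$.

Every model of $\Pi_{k,q}$ satisfies every $D_T$, which gives the direction from
right to left. Conversely, let $Y\in\AS(\Pi_{k,q}\cup\Delta)$, and let
$L\subseteq Y$ be the least model of the Horn program $D_{k,q}\cup\Delta^Y$. If
$L$ falsifies $\tau$, then $L\models\Pi_{k,q}$, so $L=Y$ and any $T$ will do.
Otherwise, choose a transversal $T\subseteq L$. A model $X\subseteq Y$ of
$D_T\cup\Delta^Y$ contains $L$ and hence $\cl(T)$. It therefore satisfies the
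head of (\ref{eq:rule}) and is a model of $\Pi_{k,q}$. Thus $X=Y$, which proves
the claim.

Now use Lemma~\ref{lem:realise}, with $z$ the characteristic vector of $T$. The
circuit $V$ checks that $Y\models\Pi_{k,q}$ and that $T$ is a transversal. The
circuit $C$ outputs the heads of the rules of $D_T$ whose bodies hold in $X$.
Here $\cl(T)$ is computed from $z$ alone, by interpolation, and $T\subseteq X$ is
expressed by $\bigwedge_p(\neg z_p\vee p)$. So all negations of $C$ can be moved
to $z$, and both circuits can be constructed in polynomial time.
\end{proof}

\begin{corollary}\label{cor:pfm}
There is a class of nested programs, closed under unions and containing all
normal programs over its alphabet, such that
\begin{enumerate}
\item each member is strongly equivalent to a normal program;
\item there is a PFM-function from the class into normal programs; and
\item there is no polynomial and strongly faithful function from the class into
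normal programs, and hence no PSM-function.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the programs $\Pi_{k,q}$, for all large primes $q$ and
$k=\lfloor q^{1/4}\rfloor$, over pairwise disjoint alphabets. Let the class
consist of all unions of a normal program with finitely many of them. Items~1
and~3 follow from Theorem~\ref{thm:main}.

For Item~2, keep each normal rule and replace each rule~(\ref{eq:rule}) by the
corresponding $\Gamma_{k,q}$, using different new atoms for different $q$. This
function is polynomial and modular. To see that it is faithful, make the
replacements one at a time. At each step, the other programs $\Pi_{k',q'}$ that
are still present are strongly equivalent to definite programs. They can thus be
treated as part of a normal context, and Proposition~\ref{prop:normal} applies.
\end{proof}

Faithfulness is meant here as in the formal definition of~\cite{PSSTW02}, that
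is, as equality after projection. By Theorem~\ref{thm:main}, the function just
constructed cannot preserve the number of answer sets.

\section{Conclusion}

Labels make the translation of nested programs into disjunctive programs
polynomial. We have shown that no use of new atoms does the same for strongly
faithful translations into normal or head-cycle-free programs, even on inputs
that are strongly equivalent to definite programs. One rule with disjunctions in
its head and $k$ clauses in its body can force size $N^{\Omega(k)}$, for $k$ from
a large constant up to $N^{1/6-\varepsilon}$. This matches the distributive
expansion up to a constant factor in the exponent.

The obstacle is not the complexity of reasoning, since the consequences of our
programs are computable in polynomial time. It is the requirement that one
translation work in every context, which turns a normal program into a monotone
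circuit. For semantically definite programs, this accounts for the optimal size
up to a polynomial, and it separates strong faithfulness from the combination of
faithfulness and modularity.

Two questions remain. We do not know the largest exponent that can replace $1/6$
in Corollary~\ref{cor:exp}. Also, for programs with negation, the upper bound of
Theorem~\ref{thm:char}(3) is conditional, and it would be useful to find natural
classes for which it holds outright.

\end{document}
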